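# When Greedy Bidding Learns in Repeated First-Price Auctions with Budget Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer who sees only the winning bids of repeated first-price auctions can estimate her competition with the Kaplan–Meier estimator and bid as if the estimate were exact. We determine when this exploration-free rule learns. The answer depends on the lower tail of her own value distribution $G$. Without a budget, her worst-case regret is sublinear if and only if $G(x)>0$ for every $x>0$. The price of not exploring is an explicit functional of $G$, roughly $\sup_x x^2\min\{T,1/G(x)\}$. If $G$ has a density of order $x^{\alpha-1}$ with $\alpha\ge1$, and the budget is proportional to $T$, greedy bidding with a pacing multiplier has worst-case regret $\tilde\Theta(T^{\max\{1/3,\,1-2/\alpha\}})$. For $\alpha=1$ this improves the $\tilde O(\sqrt T)$ bound of Wang et al. (2023) under their own assumption. No assumption is made on the distribution of competing bids.

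## 1 Introduction

Much of online advertising is now sold through first-price auctions, often with only the winning bid announced. A loser then learns the highest competing bid, while a winner learns only that it was at most her own. Ai et al. (2022) proposed to treat these observations as censored survival data. Their budget-constrained buyer estimates the competition, plugs the estimate into her optimization problem, and never explores on purpose. They state an $\tilde O(T^{7/12})$ regret bound with no condition on her values. Later algorithms for the budgeted problem use confidence bounds and bid elimination instead. The plug-in idea leaves a basic question unanswered:

<p align="center"><i>When does a buyer who simply trusts her survival estimate learn to bid, and how fast?</i></p>

**Challenges and contributions.** There are two challenges. First, the censoring levels are the buyer's own bids, which depend on all earlier data. For this reason Ai et al. replace the Kaplan–Meier estimator by that of Zeng (2004). We show that the plain estimator can be analyzed directly.

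The second challenge is that a wrong estimate can prevent its own correction.

**Example 1.1.** Let values be uniform on $[0.4,1]$. Let the highest competing bid be $0$ with probability $0.9$ and $0.2$ otherwise, so that bidding $0$ is always optimal. With probability $0.1$, the buyer's first observation is $0.2$. Her estimate is then a point mass at $0.2$. She bids $0.2$, wins, and learns nothing, in every later round. Her regret is linear.

Only a value of at most $0.2$ could have freed this buyer. More generally, a trap that costs $x$ per round can be entered with probability of order $x$, and it lasts about $1/G(x)$ rounds. This suggests the quantity

$$
\Psi_T(G)=\sup_{0<x<w\le1}\ \frac{x^2}{w}\,\bigl(G(w)-G(x)\bigr)\min\Bigl\{T,\frac1{G(x)}\Bigr\}.
$$

We prove that, up to logarithms, all traps together cost no more than this. Our results are as follows.

- **Every value distribution (Theorem 3.6).** Without a budget, the worst-case regret is at least $\Psi_T(G)/16$. It is at most $\tilde O(\Psi_T(G))$ plus an estimation term, which is $\tilde O(\sqrt T)$ if $G(2x)=O(G(x))$. It is sublinear exactly when $0$ lies in the support of $G$.
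- **Budgets and a phase transition (Theorem 3.9).** For densities of order $x^{\alpha-1}$ and any budget $B=\beta T$, the worst-case regret is $\tilde\Theta(T^{\max\{1/3,\,1-2/\alpha\}})$. For $\alpha\le3$, no algorithm improves on greedy bidding by more than logarithmic factors.

### 1.1 Related Work

**Repeated first-price auctions with budgets.** Wang et al. (2023) combine pacing (Balseiro and Gur, 2019) with bid elimination. Under censored feedback they obtain $\tilde O(\sqrt T)$ regret when the value density is bounded above and away from zero, which is our case $\alpha=1$. They ask which other value distributions can be handled. Fu et al. (2026) extend that rate to contextual competition under a similar density assumption. To our knowledge, $\tilde O(\sqrt T)$ is the best published bound for the budgeted problem.

We borrow the reduction to shaded values from Wang et al. Resetting the spending target once is an idea of Reiman and Wang (2008). Gao et al. (2024) obtain $T^{1/3}$ rates with first-order dual methods in online linear programming.

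**Repeated first-price auctions without budgets.** Han, Zhou and Weissman (2025) obtain $\tilde O(\sqrt T)$ regret for all value distributions, using elimination and confidence bounds. Their $\Omega(\sqrt T)$ lower bound uses a constant value, so it does not apply to distributions with bounded density. The observation that low values gather information for high values is theirs.

**Greedy algorithms and survival analysis.** Diverse contexts can replace exploration in linear bandits (Kannan et al., 2018; Bastani et al., 2021). Slivkins, Xu and Zuo (2025) characterize linear versus sublinear regret of greedy algorithms for finite model classes, and Example 1.1 resembles their decoys. Our model is nonparametric, and we determine the rate.

The estimator of Kaplan and Meier (1958) has been used in dark pools (Ganchev et al., 2009), inventory control (Huh et al., 2011; Kumar and Mouchtaki, 2026) and second-price bidding (Amin et al., 2012). Bitouzé et al. (1999) prove a concentration inequality for it under i.i.d. censoring. Our auxiliary Lemma 3.1 uses the classical counting-process approach (Aalen, 1978).

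## 2 Preliminaries

**Auction mechanism.** There are $T\ge8$ rounds. In round $t$ the buyer sees a value $v_t\sim G$ and bids $b_t$ against a highest competing bid $m_t\sim F$. The variables $v_t,m_t$ lie in $[0,1]$ and are all independent. Both $F$ and $G$ are unknown. She wins if $b_t\ge m_t$. Her payment and utility are

$$c_t=b_t\mathbf 1_{\{b_t\ge m_t\}},\qquad r_t=(v_t-b_t)\mathbf 1_{\{b_t\ge m_t\}}.$$

She observes whether she won, and the winning bid $o_t=\max\{b_t,m_t\}$.

We say that $G$ has *tail exponent* $\alpha\ge1$ if it has a density $g$ with $\kappa^{-1}x^{\alpha-1}\le g(x)\le\kappa x^{\alpha-1}$ on $(0,1]$, for some $\kappa\ge1$.

**Buyer's target and regret.** Payments must total at most $B=\beta T$, where $\beta\in(0,1]$. The case $\beta=1$ has no effective budget. Let $\mathrm{OPT}$ be the supremum of expected total utility over feasible non-anticipating strategies that know $F$ and $G$, and put

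$$\mathrm{Regret}=\mathrm{OPT}-\mathbb E\sum_{t=1}^T r_t .$$

This is the benchmark of Wang et al. It is at least the total utility of the discounted-optimal strategy used by Ai et al.

Let $V(w)=\sup_{b\in[0,1]}(w-b)F(b)$ for real $w$. For $w\in[0,1]$, let $b^*(w)$ be the smallest maximizer. It exists by right-continuity of $F$, is at most $w$, and is nondecreasing in $w$ by the usual exchange argument.

We write $L=\ln T$ and $1/0=\infty$. The letter $C$ denotes a constant that may change between occurrences. It is universal in Section 3.1 and Appendix A. Elsewhere it may depend on $\alpha,\kappa,\beta$. It never depends on $F$ or $T$.

## 3 Bidding Algorithm and Analysis

Let $d_t(x)$ count the lost rounds before $t$ with winning bid $x$. Let $n_t(x)$ count all rounds before $t$ with winning bid below $x$. The Kaplan–Meier estimator is

$$\hat F_t(b)=\prod_{x>b:\ d_t(x)>0}\frac{n_t(x)}{n_t(x)+d_t(x)}.$$

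The *greedy bid* $\hat b_t(w)$ is the smallest maximizer of $(w-b)\hat F_t(b)$. Like $b^*$, it is nondecreasing and at most $w$. Since $\hat F_1\equiv1$, the first bid is $0$.

> **Algorithm 1: Greedy bidding with pacing**
>
> Set $\mu_1=1$ and $T_1=\lceil T/2\rceil$. For $t=1,\dots,T$:
>
> 1. Observe $v_t$. Put $w_t=v_t/\mu_t$ and $b_t=\hat b_t(w_t)$.
> 2. If $b_t$ exceeds the remaining budget, halt. Otherwise bid $b_t$.
> 3. Set $\beta_t=\beta$ if $t\le T_1$. Otherwise set $\beta_t=\beta':=\max\{\beta/2,\tilde\beta\}$, where $\tilde\beta=(B-\sum_{s\le T_1}c_s)/(T-T_1)$.
> 4. Set $\mu_{t+1}=\max\{1,\ \mu_t+\eta_t(c_t-\beta_t)\}$, where $\eta_t=\min\{t,T_1\}^{-2/3}$.

The algorithm uses no confidence bounds and does not know $\alpha$.

### 3.1 Slack Budget

When $\beta=1$, we have $\mu_t\equiv1$ and the algorithm never halts. For later use, the lemmas of this subsection cover any process that bids $\hat b_t(w_t)$, where $w_t=v_t/\mu_t$ and $\mu_t\in[1,\bar\mu]$ is determined by the past. Define

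$$q_t=F(b_t),\qquad \Delta_t=V(w_t)-(w_t-b_t)q_t\in[0,w_t].$$

**Estimation procedure.** Write $m_t=F^{-1}(U_t)$ with $U_t$ uniform on $(0,1)$. Round $t$ is lost exactly when $U_t>q_t$, and we then call $U_t$ a *hit*. Put

$$Y_t(u)=\#\{s<t:q_s<u,\ U_s\le u\},\qquad Z_t(u)=\#\{s<t:q_s\le u,\ U_s\le u\},$$

$$K_t(a,c)=\prod_{s<t:\ U_s\text{ a hit in }(a,c]}\Bigl(1-\frac1{Y_t(U_s)}\Bigr).$$

We check in Appendix A.1 that $\hat F_t(b)=K_t(F(b),1)$. Thus $K_t(a,c)$ estimates $a/c$, whatever $F$ is.

**Lemma 3.1.** *There is a constant $C_1\ge1$ such that, with probability at least $1-T^{-2}$, for all $t\le T$ and $0<a\le c\le1$ with $Z_t(a)\ge1$,*

$$\Bigl|\sqrt{-\ln K_t(a,c)}-\sqrt{\ln(c/a)}\Bigr|\le\sqrt{C_1L/Z_t(a)}.$$

We also need enough rounds with low values. For a large constant $C_2\ge C_1$, the following holds with probability at least $1-T^{-2}$. For every interval $I$ of rounds, every power of two $y\in[T^{-4},1]$ and every $u\in(0,1]$,

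$$|I|G(y)u\ge C_2L\ \Longrightarrow\ \#\{s\in I:v_s\le y,\ U_s\le u\}\ge|I|G(y)u/4. \tag{1}$$

This follows from the Chernoff bound and a union bound, after rounding $u$ down to a power of two. Let $\mathcal E$ be the event that (1) and Lemma 3.1 both hold.

**Analysis of regret.** A *scale* is a power of two $z$ with $1/(16T)\le z\le1/16$. The intervals $(8z,16z]$ cover $(1/T,1]$. For a given scale put

$$b^\circ=b^*(z),\qquad q^\circ=F(b^\circ),\qquad y_j=2^{-j}z,\qquad M=\lceil\log_2T\rceil.$$

Call $z$ *regular* if $q^\circ>0$ and $b^\circ<z/2$. For regular $z$, let $J_t(z)$ be the least $j\ge3$ such that $\hat b_s(y_j)\le b^\circ+z/T$ for all $s\le t$. For other $z$, let $J_t(z)=3$. Then $J_t(z)\le M$, and $J_t(z)$ is determined before round $t$. It measures how low a value must be to escape every trap met so far.

Deep traps are rare.

**Lemma 3.2.** *For $j\ge3$, $\Pr(J_t(z)>j)\le CL^2\,2^{-j}$.*

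Next we climb out of the trap one rung at a time. Values below $y_{j+1}$ collect data that lower the bids of values below $y_j$, and these collect data faster. The total cost of the climb is

$$X_t(z)=\frac zT+\sum_{j=3}^{J_t(z)-1}y_j\min\Bigl\{1,\frac{L^2}{t\,G(y_j/2)}\Bigr\}.$$

**Lemma 3.3.** *On $\mathcal E$, for every $t$ and $z$ there is $\ell\in[0,z/8]$ such that, with $q^\sharp=F(b^\circ+\ell)$ and $n=\lfloor t/2\rfloor G(z/8)/4$,*

$$q^\circ\ell\le CX_t(z),\qquad q^\sharp\le q^\circ(1+3\ell/z),$$

*and $Z_t(u)\ge nu$ whenever $\max\{q^\sharp,C_2L/n\}\le u\le1$.*

Bids that are far too low correct themselves, because they reveal the data that refute them.

**Lemma 3.4.** *For every scale $z$, $\ \mathbb E\sum_{t\le T}\mathbf 1_{\{w_t>8z\}}(q^\circ-q_t)^+\le CL^2$.*

Together these give a bound for each round.

**Lemma 3.5.** *There are $\zeta_t\ge0$ with $\sum_{t\le T}\zeta_t\le CL^2$ such that*

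$$\mathbb E\Delta_t\le C\bar\mu L^6\,\Psi_T(G)/t+\zeta_t+e_t.$$

*Here we may take:*

1. *$e_t=C\,\mathbb E\bigl[v\min\{1,\sqrt{L/(tG(v/128))}\}\bigr]$ with $v\sim G$, if $\bar\mu=1$;*
2. *$e_t=C'(L/t)^{2/3}$, if $G$ has tail exponent $\alpha$, where $C'$ depends only on $\alpha,\kappa,\bar\mu$.*

**Theorem 3.6.** *Let $\beta=1$. For every $G$, Algorithm 1 satisfies*

$$\frac{\Psi_T(G)}{16}\le\sup_F\mathrm{Regret}\le CL^7\Psi_T(G)+C\,\mathbb E\Bigl[v\min\Bigl\{T,\sqrt{\frac{LT}{G(v/128)}}\Bigr\}\Bigr]+CL^2 .$$

*If $G(2x)\le D\,G(x)$ for all $x>0$, the middle term is $O(D^{7/2}\sqrt{LT})$. Moreover, for every $G$,*

$$\sup_F\mathrm{Regret}=o(T)\iff G(x)>0\text{ for all }x>0 .$$

For example, lognormal values conditioned on $[0,1]$ give worst-case regret that is sublinear but of order $T^{1-o(1)}$.

### 3.2 Budget Constraints

Now let $G$ have tail exponent $\alpha$ and let $\beta\in(0,1]$ be fixed. Two facts let the multiplier keep up with the estimator. The bias in spending is at most a constant times the square root of the bidding loss. Also, spending responds strictly to the multiplier, for every $F$.

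**Lemma 3.7.** *Algorithm 1 satisfies $\mathrm{Regret}\le CR$, where $R=L^2T^{1/3}+L^7\Psi_T(G)$.*

A standard Assouad argument shows that the first term cannot be removed.

**Lemma 3.8.** *For large $T$, every algorithm has $\sup_F\mathrm{Regret}\ge T^{1/3}/C$, even if it knows $G$ and observes every $m_t$.*

**Theorem 3.9.** *Let $G$ have tail exponent $\alpha\ge1$ and let $B=\beta T$. For large $T$, Algorithm 1 satisfies*

$$C^{-1}\,T^{\max\{1/3,\,1-2/\alpha\}}\le\sup_F\mathrm{Regret}\le CL^7\,T^{\max\{1/3,\,1-2/\alpha\}} .$$

**Remark 3.10.** When the remaining budget exceeds the look-ahead of the dynamic program of Ai et al. by at least one, its continuation values cancel. Their bid is then greedy for their estimate of $F$. With the plain Kaplan–Meier estimator, Theorem 3.9 shows that greedy bidding attains their rate $\tilde O(T^{7/12})$ exactly when $\alpha\le24/5$. We do not analyze their covariate-adjusted estimator.

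## 4 Discussion and Conclusion

In a censored first-price auction, the buyer's low values do her exploring. For tail exponents up to $3$ this is enough for optimal regret, with or without a budget. For exponents above $4$, greedy bidding is worse than the known $\tilde O(\sqrt T)$ algorithms for the unbudgeted problem. If values are bounded away from zero, it fails.

We have not optimized the logarithmic factors. Theorem 3.9 assumes a known horizon and a budget proportional to it. It would be interesting to know whether the same exponents hold when the multiplier is replaced by a plug-in dynamic program with a binding budget.

## References

- O. Aalen. Nonparametric inference for a family of counting processes. *Annals of Statistics*, 1978.
- R. Ai, C. Wang, C. Li, J. Zhang, W. Huang, X. Deng. No-regret learning in repeated first-price auctions with budget constraints. arXiv:2205.14572, 2022.
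- K. Amin, M. Kearns, P. Key, A. Schwaighofer. Budget optimization for sponsored search: censored learning in MDPs. *UAI*, 2012.
- S. Balseiro, Y. Gur. Learning in repeated auctions with budgets: regret minimization and equilibrium. *Management Science*, 2019.
- H. Bastani, M. Bayati, K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- D. Bitouzé, B. Laurent, P. Massart. A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. *Annales de l'IHP*, 1999.
- Z. Fu, J. Jiang, Y. Wang, Y. Zhou. Online bidding for contextual first-price auctions with budgets under one-sided information feedback. arXiv:2603.07207, 2026.
- K. Ganchev, M. Kearns, Y. Nevmyvaka, J. W. Vaughan. Censored exploration and the dark pool problem. *UAI*, 2009.
- W. Gao, C. Sun, C. Xue, D. Ge, Y. Ye. Decoupling learning and decision-making: breaking the $O(\sqrt T)$ barrier in online resource allocation with first-order methods. *ICML*, 2024.
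- Y. Han, Z. Zhou, T. Weissman. Optimal no-regret learning in repeated first-price auctions. *Operations Research*, 2025. arXiv:2003.09795.
- W. T. Huh, R. Levi, P. Rusmevichientong, J. Orlin. Adaptive data-driven inventory control with censored demand based on Kaplan–Meier estimator. *Operations Research*, 2011.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- E. Kaplan, P. Meier. Nonparametric estimation from incomplete observations. *JASA*, 1958.
- R. Kumar, O. Mouchtaki. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842, 2026.
- M. Reiman, Q. Wang. An asymptotically optimal policy for a quantity-based network revenue management problem. *Mathematics of Operations Research*, 2008.
- A. Slivkins, Y. Xu, S. Zuo. Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010, 2025.
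- Q. Wang, Z. Yang, X. Deng, Y. Kong. Learning to bid in repeated first-price auctions with budgets. *ICML*, 2023. arXiv:2304.13477.
- D. Zeng. Estimating marginal survival function by adjusting for dependent censoring using many covariates. *Annals of Statistics*, 2004.

## A Omitted Proofs in Section 3.1

### A.1 Basic Identities

Almost surely the $U_s$ are distinct. If $U_s$ is a hit, round $r<t$ is counted by $Y_t(U_s)$ exactly when $b_r<m_s$ and $U_r\le U_s$. So at the hits with competing bid $x$, the function $Y_t$ takes the values $n_t(x)+1,\dots,n_t(x)+d_t(x)$. Their factors telescope to $n_t(x)/(n_t(x)+d_t(x))$. This proves $\hat F_t(b)=K_t(F(b),1)$, and hence

$$\hat F_t(b)=\hat F_t(b')\,K_t(F(b),F(b'))\qquad(b\le b').$$

For $\hat b=\hat b_t(w)$, greediness now gives

$$b<\hat b\ \Longrightarrow\ w-\hat b\ge(w-b)K_t(F(b),F(\hat b)), \tag{2}$$

$$\hat b<b\le w\ \Longrightarrow\ w-b\le(w-\hat b)K_t(F(\hat b),F(b)). \tag{3}$$

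For (2), divide the optimality inequality by $\hat F_t(\hat b)$, which is positive because $\hat b$ is the smallest maximizer. For (3), divide by $\hat F_t(b)$ if it is positive. If it is zero, some hit above $F(b)$ has $Y_t=1$. Then there is no hit at or below $F(b)$, the factor $K_t$ equals $1$, and (3) is trivial.

For regular $z$, optimality of $b^\circ$ at value $z$ gives

$$F(b^\circ+\ell)\le\frac{q^\circ}{1-2\ell/z}\le q^\circ(1+3\ell/z)\qquad(0\le\ell\le z/8). \tag{4}$$

For other $z$, we have $F(z/8)\le q^\circ$. Indeed, either $b^\circ\ge z/2$, or $V(z)=0$ and $F$ vanishes below $z$.

Finally, put $\Gamma_\delta(w)=V(w+\delta)-2V(w)+V(w-\delta)$ for $\delta>0$. Since $V$ is convex with slopes in $[0,1]$, we have $0\le\Gamma_\delta\le\delta$ and $\int_{\mathbb R}\Gamma_\delta\le\delta^2$. A bid with winning probability $q$ and loss $\Delta$ at value $w$ shows that $V(w\pm\delta)\ge V(w)-\Delta\pm\delta q$. Apply this to $b_t$ and to $b^*(w_t)$, and write $q_t^*=F(b^*(w_t))$. We obtain

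$$\delta\,|q_t-q_t^*|\le\Delta_t+\Gamma_\delta(w_t). \tag{5}$$

### A.2 Proof of Lemma 3.1

For an interval $I$, let $N_t(I)$ count the hits in $I$ before round $t$, and let $A_t(I)=\int_IY_t(u)\,du/u$.

Fix $I=(a,c]$ with $a>0$. Condition on the past and on $q_s$, and put $a'=\max\{a,q_s\}$. If $a'\ge c$, round $s$ changes neither quantity. Otherwise their increments are:

- $(0,0)$ if $U_s>c$;
- $(1,\ln(c/U_s))$ if $a'<U_s\le c$;
- $(0,\ln(c/a'))$ if $U_s\le a'$.

For every $k>0$,

$$1-c+\int_{a'}^ck(u/c)^{k-1}du+a'(a'/c)^{k-1}=1 .$$

Taking $k=e^\theta$ shows that $\exp(\theta N_t(I)-(e^\theta-1)A_t(I))$ is a martingale with mean one.

Apply Markov's inequality for every $t$, every $\theta=\pm2^{-i}$ with $1/T\le|\theta|\le1$, and every interval with endpoints in a geometric grid of ratio $1+1/T$ covering $[T^{-4},1]$. There are polynomially many choices, and $e^\theta-1-\theta\le\theta^2$. Optimizing over $\theta$, with probability at least $1-T^{-3}$ we get

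$$|N_t(I)-A_t(I)|\le C\bigl(\sqrt{LA_t(I)}+L\bigr). \tag{6}$$

Each grid cell has $A_t\le1$. By monotonicity of $N_t$ and $A_t$, (6) therefore extends to all intervals in $(T^{-4},1]$. With probability at least $1-T^{-3}$, all $U_s$ exceed $T^{-4}$, so $Z_t(a)\ge1$ implies $a>T^{-4}$.

Write $Z=Z_t(a)$, $\Lambda=\ln(c/a)$ and $H=\int_{(a,c]}dN_t/Y_t$. On $(a,c]$ the function $Y_t$ is nondecreasing and at least $Z$. So $I_k=\{u\in(a,c]:Y_t(u)\le k\}$ is an interval, and $A_t(I_k)\le k\Lambda$. Since $1/y=\sum_{k\ge y}1/(k(k+1))$ for integers $y\ge1$,

$$|H-\Lambda|=\Bigl|\sum_{k\ge Z}\frac{N_t(I_k)-A_t(I_k)}{k(k+1)}\Bigr|\le C\Bigl(\sqrt{\frac{L\Lambda}Z}+\frac LZ\Bigr).$$

At the hits in $(a,c]$, the values of $Y_t$ are distinct and exceed $Z$. Hence $0\le-\ln K_t(a,c)-H\le\sum_{k>Z}k^{-2}\le1/Z$. To finish, use $|\sqrt x-\sqrt\Lambda|\le|x-\Lambda|/\sqrt\Lambda$ if $\Lambda\ge L/Z$, and $|\sqrt x-\sqrt\Lambda|\le\sqrt{|x-\Lambda|}$ otherwise. ∎

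We record three consequences.

**Lemma A.1.** *On $\mathcal E$ the following hold, with $0<a<c\le1$ in (a) and (b), and $0\le a\le c\le1$ in (c).*

*(a) $1-K_t(a,c)\le2\ln(c/a)+2C_1L/Z_t(a)$.*

*(b) If $1-K_t(a,c)\le(1-a/c)/4$, then $Z_t(a)\le4C_1L/(1-a/c)$.*

*(c) If $Z_t(u)\ge nu$ whenever $\max\{a,C_2L/n\}\le u\le1$, then*

$$|cK_t(a,c)-a|\le C\bigl(\sqrt{L(c-a)/n}+L/n\bigr).$$

*Proof.* Part (a) follows from $1-K\le-\ln K$. In (b), convexity gives $-\ln K_t(a,c)\le\frac14\ln(c/a)$. Lemma 3.1 then gives $Z_t(a)\le4C_1L/\ln(c/a)$, and $\ln(c/a)\ge1-a/c$.

For (c), first let $a\ge a':=C_2L/n$. Put $s=\sqrt{\ln(c/a)}$ and $\omega=\sqrt{C_1L/(na)}\le1$. Lemma 3.1 and the mean value theorem for $e^{-x^2}$ give

$$|K_t(a,c)-a/c|\le2\omega(s+\omega)\,e^{-((s-1)^+)^2}.$$

If $s\le1$, use $c\le ea$ and $s^2\le(c-a)/a$. If $s>1$, the right side is at most $C\omega e^{-s^2/2}=C\omega\sqrt{a/c}$, and $c\le2(c-a)$. Both cases give (c).

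If $a<a'$, the claim is trivial for $c\le a'$. For $c>a'$ it follows from the first case, because $0\le K_t(a,c)\le K_t(a',c)$. ∎

### A.3 Proof of Lemma 3.2

We may assume that $z$ is regular. Define

$$Q(c)=\sum_{r\le T}\frac{\mathbf 1_{\{q_r<U_r,\ q^\circ<U_r\le c\}}}{1+Y_r(U_r)} .$$

For $s>r$ and a hit $U_r$, we have $Y_s(U_r)\ge1+Y_r(U_r)$. Hence $1-K_s(q^\circ,c)\le Q(c)$ for all $s\le T$ at once. Since $U_r$ is uniform and independent of $q_r$ and the past,

$$\mathbb EQ(c)=\int_{q^\circ}^c\mathbb E\sum_{r\le T}\frac{\mathbf 1_{\{q_r<u,\ U_r\le u\}}}{1+Y_r(u)}\,\frac{du}u\le(1+L)\ln\frac c{q^\circ}. \tag{7}$$

The inequality holds because the inner sum is a harmonic sum with at most $T$ terms.

If $J_t(z)>j$, then $b'=\hat b_s(y_j)>b^\circ+z/T$ for some $s$. By (2), $b'-b^\circ\le y_jQ(F(b'))$. Choose $\ell=2^{-i}z$ with $3\le i\le M$ and $\ell/2<b'-b^\circ\le\ell$. Then $Q(F(b^\circ+\ell))\ge\ell/(2y_j)$.

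For each fixed $\ell$, (4), (7) and Markov's inequality bound the probability of this event by $6(1+L)2^{-j}$. Sum over the at most $M$ choices of $\ell$. ∎

### A.4 Proof of Lemma 3.3

Suppose first that $z$ is regular. Put $J=J_t(z)$ and $k=\lfloor t/(2M)\rfloor$. Define $\ell_J=z/T$ and, for $j=J-1,\dots,3$,

$$\ell_j=\frac{\ell_{j+1}+C_3\,y_j\,h_j}{1-6\cdot2^{-j}},\qquad h_j=\min\Bigl\{1,\frac{L^2}{t\,q^\circ G(y_{j+1})}\Bigr\},$$

where $C_3$ is a large constant. We prove by downward induction on $j$ that

$$\hat b_s(y_j)\le b^\circ+\ell_j\qquad\text{for all }(J-j)k<s\le t. \tag{8}$$

For $j=J$ this is the definition of $J$. Assume it for $j+1$. Put $b=b^\circ+\ell_{j+1}$, fix $s$ as in (8), and let $b'=\hat b_s(y_j)\le z/8$. We may assume $b'>b$.

Consider the $k$ rounds $r$ with $(J-j-1)k<r\le(J-j)k$. If $v_r\le y_{j+1}$, then $b_r\le b$ by the induction hypothesis. If also $U_r\le q^\circ$, round $r$ is counted by $Z_s(F(b))$. So, when $kq^\circ G(y_{j+1})\ge C_2L$, (1) gives

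$$Z_s(F(b))\ge kq^\circ G(y_{j+1})/4\ge tq^\circ G(y_{j+1})/(16M).$$

Lemma A.1(a), (4) and the trivial bound $1-K_s\le1$ then yield

$$1-K_s(F(b),F(b'))\le6(b'-b^\circ)/z+C_3h_j .$$

When $kq^\circ G(y_{j+1})<C_2L$, the same inequality is trivial, since $h_j$ is then bounded below by a positive constant. By (2),

$$b'-b\le y_j\bigl(6(b'-b^\circ)/z+C_3h_j\bigr).$$

Rearranging gives $b'-b^\circ\le\ell_j$, which proves (8).

The product $\prod_{j\ge3}(1-6\cdot2^{-j})$ is positive, so $q^\circ\ell_3\le CX_t(z)$. Take $\ell=\min\{\ell_3,z/8\}$. The bound on $q^\sharp$ is (4). Since $(J-3)k<t/2$, every round $s$ with $t/2\le s<t$ and $v_s\le z/8$ has $q_s\le q^\sharp$.

If $z$ is not regular, the last statement holds with $\ell=0$, because $F(z/8)\le q^\circ$. In both cases, (1) applied to these $\lfloor t/2\rfloor$ rounds gives the bound on $Z_t(u)$. ∎

### A.5 Proof of Lemma 3.4

Suppose that $w_t>8z$ and $q_t<q^\circ$, so that $b_t<b^\circ\le z$. By (3) and optimality of $b^\circ$ at value $z$,

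$$(w_t-b_t)\bigl(1-K_t(q_t,q^\circ)\bigr)\le b^\circ-b_t\le(z-b_t)(1-q_t/q^\circ).$$

Hence $1-K_t(q_t,q^\circ)\le(1-q_t/q^\circ)/8$.

Choose $i\ge1$ with $2^{-i}<1-q_t/q^\circ\le2^{1-i}$, and put $a_i=(1-2^{-i})q^\circ$. Then $q_t<a_i$ and $1-K_t(a_i,q^\circ)\le2^{-i}/4$. On $\mathcal E$, Lemma A.1(b) gives $Z_t(a_i)\le4C_1L2^i$.

Every round with $q_t\le a_i$ increases $Z_t(a_i)$ with conditional probability $a_i\ge q^\circ/2$. So the expected number of rounds with $q_t\le a_i$ and $Z_t(a_i)\le4C_1L2^i$ is at most $CL2^i/q^\circ$. Each round with index $i$ contributes at most $2^{1-i}q^\circ$.

The indices $i\le M$ therefore contribute $CL^2$ in total. Larger indices and the complement of $\mathcal E$ contribute $O(1)$. ∎

### A.6 Proof of Lemma 3.5

The case $t=1$ is trivial. Rounds with $w_t\le1/T$, and the complement of $\mathcal E$, contribute $O(1/T)$ to $\mathbb E\Delta_t$. Otherwise let $w=w_t\in(8z,16z]$ and $b^*=b^*(w)\ge b^\circ$. Take $\ell,q^\sharp,n$ from Lemma 3.3, and note that $n\ge tG(w/128)/12$. Put

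$$E=C\bigl(\sqrt{L|q_t-q_t^*|/n}+L/n\bigr).$$

By Lemma A.1(c), $|cK_t(a,c)-a|\le E$ whenever $q^\sharp\le a\le c$ and both $a,c$ lie between $q_t$ and $q_t^*$.

*Overbidding.* Suppose $b_t>b^*$, and let $b=\min\{b_t,\max\{b^*,b^\circ+\ell\}\}$. Either $b=b^*$, or $b^\circ\le b^*<b\le b^\circ+\ell$. In both cases

$$V(w)-(w-b)F(b)\le q^\sharp\ell\le2q^\circ\ell.$$

If $b<b_t$, then $F(b)\ge q^\sharp$, and (2) gives

$$(w-b_t)q_t\ge(w-b)\,q_tK_t(F(b),q_t)\ge(w-b)F(b)-wE.$$

So $\Delta_t\le2q^\circ\ell+wE$.

*Underbidding.* Suppose $b_t<b^*$, and let $q=\min\{q_t^*,\max\{q_t,q^\sharp\}\}$. By (3),

$$V(w)\le(w-b_t)\,q_t^*K_t(q,q_t^*)\le(w-b_t)(q+E).$$

Hence

$$\Delta_t\le w(q^\sharp-q_t)^++wE\le16z(q^\circ-q_t)^++48q^\circ\ell+wE.$$

*Combining the cases.* For any $\delta>0$, the AM–GM inequality and (5) give

$$wE\le\frac{\Delta_t+\Gamma_\delta(w)}2+C\Bigl(\frac{w^2L}{n\delta}+\frac{wL}n\Bigr).$$

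Therefore

$$\Delta_t\le CX_t(z)+Cz(q^\circ-q_t)^++\Bigl[\Gamma_\delta(w)+C\frac{w^2L}{n\delta}+C\frac{wL}n\Bigr]. \tag{9}$$

We bound the expectations of the three parts.

The variable $X_t(z)$ is determined by the past. Given the past, $w_t\in(8z,16z]$ has probability at most $G(w')-G(8z)$, where $w'=\min\{1,16\bar\mu z\}$. Put $x=y_j/2$. By Lemma 3.2, the $j$th term of $X_t(z)$ contributes at most

$$\frac{CL^4}t\cdot\frac{x^2}z\bigl(G(w')-G(x)\bigr)\min\Bigl\{T,\frac1{G(x)}\Bigr\}\le\frac{C\bar\mu L^4\Psi_T(G)}t .$$

There are $O(L^2)$ pairs $(z,j)$. The terms $z/T$ contribute $O(1/T)$.

By Lemma 3.4 and $\sum_zz\le1$, the second part of (9) sums over $t$ to at most $CL^2$. Together with the $O(1/T)$ terms, it forms $\zeta_t$.

It remains to treat the bracket. For claim 1, use $\Delta_t\le w$ if $n<L$. Otherwise take $\delta=w\sqrt{L/n}$, so that the bracket is at most $C\delta$.

For claim 2, we may assume $t\ge L$. Given the past, $w_t$ has density at most $\kappa\bar\mu$, so $\mathbb E\Gamma_\delta(w_t)\le\kappa\bar\mu\delta^2$. Also

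$$\mathbb E\frac{w_t}{G(w_t/128)}\le\int_0^1\frac{v\,g(v)}{G(v/(128\bar\mu))}\,dv\le C'.$$

For $\delta\le1$ the bracket thus has expectation at most $C'(\delta^2+L/(t\delta))$. Take $\delta=(L/t)^{1/3}$. ∎

### A.7 Proof of Theorem 3.6

*Upper bound.* Here $\mathrm{Regret}=\sum_t\mathbb E\Delta_t$, so we sum Lemma 3.5(1) over $t$. In the doubling case, $G(v/128)\ge D^{-7}G(v)$. Moreover $\mathbb E[G(v)^{-1/2}]\le2$, because $\Pr(G(v)\le s)\le s$.

*Lower bound.* Fix $0<x<w\le1$. Let $m_t=x$ with probability $h=x/(2w)$, and $m_t=0$ otherwise. The first bid is $0$. If $m_1=x$, then $\hat F_2(b)=\mathbf 1_{\{b\ge x\}}$.

As long as her values exceed $x$, the buyer then bids $x$ and wins, which leaves the estimate unchanged. Each such round with $v_t\in(x,w]$ loses at least $v_t(1-h)-(v_t-x)\ge x/2$. Hence

$$\mathrm{Regret}\ge\frac{hx}2\bigl(G(w)-G(x)\bigr)\sum_{k=0}^{T-2}(1-G(x))^k\ge\frac{x^2}{16w}\bigl(G(w)-G(x)\bigr)\min\Bigl\{T,\frac1{G(x)}\Bigr\}. \tag{10}$$

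*The dichotomy.* If $G(x)=0$ for some $x>0$, then $\Psi_T(G)\ge x^2T$.

Conversely, suppose $G$ is positive on $(0,1]$. For $t\ge\sqrt T$ and every $F$,

$$\sum_zX_t(z)\le\frac1T+\sum_{i\ge4}\sum_{j\ge3}2^{-i-j}\min\Bigl\{1,\frac{L^2}{\sqrt T\,G(2^{-i-j-1})}\Bigr\}.$$

This tends to zero by dominated convergence, as does the quantity $e_t$ in Lemma 3.5(1), uniformly over $t\ge\sqrt T$. Using this bound for the first part of (9) gives $\sup_F\mathrm{Regret}=o(T)$. ∎

## B Omitted Proofs in Section 3.2

### B.1 Proof of Lemma 3.7

We may assume that $T$ is large. We first analyze the run that ignores the halting rule, and account for halting at the end.

We have $\beta_t\in[\beta/2,3]$ and $c_t\le1/\mu_t$. The multiplier cannot increase once it reaches $2/\beta$, so $\mu_t\le3/\beta$. Lemma 3.5(2) therefore gives

$$\sum_{t\le T}\mathbb E\Delta_t\le CR,\qquad \mathbb E\Delta_t\le CR/T+\zeta_t\quad(t\ge T/4). \tag{11}$$

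**Step 1: the spending function.** The optimal expected payment $P(w)=b^*(w)F(b^*(w))$ is nondecreasing and at most $w$. For $\mu\ge1$ put

$$p(\mu)=\mathbb EP(v/\mu)=\int_{(0,1]}\bigl(1-G(\mu w)\bigr)\,dP(w).$$

Then $p(\mu)\le1/\mu$, the function $p$ is Lipschitz, and $-p'(\mu)=\int wg(\mu w)\,dP(w)$ almost everywhere.

If $p(\mu)\ge\beta/4$, the measure $dP$ gives mass at least $\beta/4$ to $(0,1/\mu)$ and at most $\beta/8$ to $(0,\beta/8]$. In that case $-p'(\mu)\ge\kappa^{-1}(\beta/8)^{\alpha+1}=:\theta$. Note that $\theta\le\beta^2/12$.

For $\gamma\ge\beta/2$, let $\mu(\gamma)=\min\{\mu\ge1:p(\mu)\le\gamma\}\le2/\beta$. For $\mu\in[1,3/\beta]$ and $\gamma,\gamma'\ge\beta/2$ we obtain

$$(\mu-\mu(\gamma))(\gamma-p(\mu))\ge\theta(\mu-\mu(\gamma))^2, \tag{12}$$

$$\theta\,|\mu(\gamma)-\mu(\gamma')|\le|\min\{\gamma,p(1)\}-\min\{\gamma',p(1)\}|. \tag{13}$$

Both follow from the derivative bound, except for (12) when $p(\mu)<\beta/4$. In that case use $\gamma-p(\mu)\ge\beta/4\ge\theta(\mu-\mu(\gamma))$.

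**Step 2: the bias in spending.** Write $\mathbb E_t$ for expectation given the rounds before $t$, and let $\varepsilon_t=\mathbb E_tc_t-p(\mu_t)$. We have $b_tq_t-P(w_t)=w_t(q_t-q_t^*)+\Delta_t$. By (5), for every $\delta>0$,

$$|\varepsilon_t|\le\mathbb E_t\Delta_t+\mathbb E_t\Delta_t/\delta+C\delta.$$

Optimizing over $\delta$ gives $\varepsilon_t^2\le C\,\mathbb E_t\Delta_t$.

**Step 3: the multipliers.** Put $\mu^*=\mu(\beta)$, $\mu'=\mu(\beta')$ and $\eta=T_1^{-2/3}$. Write

$$\mu_{t+1}=\mu_t+\eta_t(c_t-\beta_t)+\pi_t,$$

where $\pi_t\ge0$ is the amount added by the truncation at $1$. Let $\nu=\mu(\beta_t)$, which is $\mu^*$ in the first half and $\mu'$ in the second. The truncation reduces the squared distance to $\nu$ by at least $2(\nu-1)\pi_t$. Expanding the square and using (12) and Step 2 gives

$$\mathbb E(\mu_{t+1}-\nu)^2+2\,\mathbb E[(\nu-1)\pi_t]\le(1-\theta\eta_t)\,\mathbb E(\mu_t-\nu)^2+C\eta_t(\mathbb E\Delta_t+\eta_t). \tag{14}$$

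Divide (14) by $\eta_t$ and sum over the first half. The increments of $1/\eta_t$ are at most $\theta/2$ after a bounded number of rounds. By (11), this gives

$$\sum_{t\le T_1}\mathbb E(\mu_t-\mu^*)^2\le CR.$$

Next, unroll (14) from round $\lceil T/4\rceil$, after which $\eta\le\eta_t\le C\eta$. This gives

$$\mathbb E(\mu_{T_1+1}-\mu^*)^2\le C\bigl(e^{-\theta\eta T/5}+R/T+\eta L^2\bigr)\le CR/T .$$

Let $S_k=\sum_{t\le k}(c_t-p(\mu^*))$. Splitting off its martingale part and applying Cauchy–Schwarz gives

$$\mathbb ES_k^2\le CT+CT\sum_{t\le k}\mathbb E\bigl[\varepsilon_t^2+(\mu_t-\mu^*)^2\bigr]. \tag{15}$$

So $\mathbb ES_{T_1}^2\le CTR$. Now $\tilde\beta\ge\beta-S_{T_1}/(T-T_1)$, with equality if $\mu^*>1$, while $p(1)\le\beta$ if $\mu^*=1$. Chebyshev's inequality and (13) yield

$$\Pr(\tilde\beta<\beta/2)\le CR/T,\qquad\mathbb E(\mu'-\mu^*)^2\le CR/T. \tag{16}$$

The second half thus starts with $\mathbb E(\mu_{T_1+1}-\mu')^2\le CR/T$. Unrolling (14), and separately summing it, over the second half gives

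$$\mathbb E(\mu_t-\mu^*)^2\le\frac{CR}T\quad(T_1<t\le T+1),\qquad\frac1\eta\,\mathbb E\Bigl[(\mu'-1)\sum_{t>T_1}\pi_t\Bigr]\le CR. \tag{17}$$

By (15), also $\mathbb ES_T^2\le CTR$.

**Step 4: unspent money.** Let $W=B-\sum_{t\le T}c_t$. We claim that $(\mu^*-1)\mathbb EW\le CR$. This is trivial if $\mu^*=1$. Otherwise $W=-S_T$, and (16) with Cauchy–Schwarz gives $\mathbb E[(\mu^*-\mu')W]\le CR$. Also

$$W\le\sum_{t>T_1}(\beta'-c_t)=\frac1\eta\Bigl(\mu_{T_1+1}-\mu_{T+1}+\sum_{t>T_1}\pi_t\Bigr).$$

By (17), $\mathbb E[(\mu'-1)W]\le C\sqrt{R/T}/\eta+CR\le CR$, since $R\ge T^{1/3}$. Adding the two bounds proves the claim.

**Step 5: duality.** Let $\phi(\mu)=\mathbb E\max_b(v-\mu b)F(b)$. Weak duality gives $\mathrm{OPT}\le T\phi(\mu^*)+(\mu^*-1)B$. For the algorithm,

$$\mathbb E_t[r_t-(\mu^*-1)c_t]=\phi(\mu_t)-\mu_t\mathbb E_t\Delta_t+(\mu_t-\mu^*)(p(\mu_t)+\varepsilon_t).$$

Evaluating the rule $b^*(v/\mu^*)$ at multiplier $\mu_t$ shows that $\phi(\mu^*)\le\phi(\mu_t)+(\mu_t-\mu^*)p(\mu^*)$. Since $p$ is Lipschitz, Step 2 now gives

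$$\phi(\mu^*)-\mathbb E_t[r_t-(\mu^*-1)c_t]\le C\,\mathbb E_t\Delta_t+C(\mu_t-\mu^*)^2 .$$

Sum over $t$ and use (11) and Steps 3 and 4. The run without halting has regret at most $CR$.

**Step 6: halting.** Halting loses at most one unit per remaining round. By (16), the event $\tilde\beta<\beta/2$ costs at most $CR$. Outside this event, $\beta'=\tilde\beta$ and the algorithm does not halt in the first half.

If it has halted by round $t=T-k+1>T_1$, then the run without halting has less than one unit of budget left before round $t$. That remaining budget is at least $\beta'k-(\mu_t-\mu_{T_1+1})/\eta$. Hence

$$\mu_t-\mu_{T_1+1}>\eta(\beta k/2-1).$$

For $k\ge4/\beta$, (17) bounds the probability of this by $CR/(T\eta^2k^2)$. The expected number of lost rounds outside the exceptional event is therefore at most

$$\frac4\beta+\sum_{k\ge1}\min\Bigl\{1,\frac{CR}{T\eta^2k^2}\Bigr\}\le C\Bigl(1+\frac{\sqrt{R/T}}\eta\Bigr)\le CR.\qquad∎$$

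### B.2 Proof of Lemma 3.8

Put $d=T^{-1/3}$ and $n=\lfloor\min\{\beta,1/4\}/(2d)\rfloor$. For $\sigma\in\{\pm1\}^n$, let $F_\sigma$ be supported on $\{0,d,\dots,2nd,1\}$, with

$$F_\sigma(2kd)=\tfrac12+2kd,\qquad F_\sigma((2k-1)d)=\tfrac12+(2k-1)d+\sigma_kd^2/4 .$$

All optimal bids are at most $\beta$. The unconstrained optimum is thus feasible, and regret is a sum of nonnegative one-round losses.

Without the perturbation, a grid bid $b$ has utility $(v-b)(\frac12+b)$. This equals a function of $v$ minus $(b-b(v))^2$, where $b(v)=(v-\frac12)/2$. Consider the windows

$$I_k=\{v:|b(v)-(2k-\tfrac12)d|\le d/100\},\qquad k=1,\dots,n.$$

They are disjoint and lie in $[\frac12,1]$, so each has probability at least $d/C$.

For $v\in I_k$, the unperturbed utilities of $(2k-1)d$ and $2kd$ differ by at most $d^2/50$. All other grid bids are worse than both by at least $d^2$. The perturbation moves the utility of $(2k-1)d$ by at least $d^2/8$, in the direction of $\sigma_k$, and moves no utility by more than $d^2/4$. Consequently:

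- if $\sigma_k=1$, any bid outside $[(2k-1)d,2kd)$ loses at least $d^2/10$;
- if $\sigma_k=-1$, any bid inside that interval loses at least $d^2/10$.

Flipping $\sigma_k$ swaps two atoms of masses $d\pm d^2/4$, which gives Kullback–Leibler divergence at most $d^3$ per sample. By Pinsker's inequality, the total variation distance over $T$ samples is at most $1/\sqrt2$. So, for uniformly random $\sigma$, a round with $v_t\in I_k$ loses at least $d^2/10$ with probability at least $1/7$. The average regret is at least $T\cdot n\cdot(d/C)\cdot d^2/70\ge T^{1/3}/C$. ∎

### B.3 Proof of Theorem 3.9

We have $G(w)\le\kappa w$ and $G(x)\ge x^\alpha/(\alpha\kappa)$. Therefore

$$\Psi_T(G)\le C\sup_{0<x\le1}x^2\min\{T,x^{-\alpha}\}=CT^{\max\{0,\,1-2/\alpha\}}.$$

The upper bound follows from Lemma 3.7.

For the lower bound, use the instance of (10) with $w=1$ and $x=\beta T^{-1/\alpha}/(2\kappa)$. All greedy bids and all optimal bids lie in $\{0,x\}$, and $x\le\beta/2$. So $\mu_t\equiv1$, the algorithm never halts, and the unconstrained optimum is feasible. Thus (10) applies.

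Since $G(x)\le\kappa x^\alpha\le1/(2T)$, the regret is at least $x^2T/32\ge T^{1-2/\alpha}/C$. Lemma 3.8 supplies the term $T^{1/3}$. ∎
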